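# How Many Digits Can a Summary Statistic Carry? A Sharp Precision Threshold for Efficient Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency bounds for fusing individual data with an external estimate treat that estimate as a Gaussian observation. A published estimate, however, is a string of digits, and with categorical data its trailing digits depend on the external cell counts. We determine when those digits become informative. Let the external study have size $m$ and report a Z-estimator to about $\kappa\log_{10}m$ decimal places. For almost every parameter value, there is a critical exponent $\kappa^*$, given by a formula in linear algebra. Below $\kappa^*$, the report is asymptotically equivalent to a Gaussian observation, and the bound of Hu, Wang, Li and Miao holds for all regular estimators. Above $\kappa^*$, specified sums over the external sample can be recovered exactly, and a regular estimator can beat that bound. For many standard summaries, the bound jumps once, to a second explicit value. For example, $\kappa^*=3/2$ for a linear or logistic regression on a genotype. We also construct one estimator that attains both bounds without using $\kappa^*$ and is optimal in locally averaged risk under every reporting rule.

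*Keywords:* Data fusion; Diophantine approximation; Local limit theorem; Rounding; Semiparametric efficiency bound.

## 1 Introduction

Suppose an analyst holds individual data and finds a related regression in a published paper. Methods for using the published coefficients go back at least to Qin (2000) and Chatterjee et al. (2016), and Zhang et al. (2020) accounted for their sampling error. Hu, Wang, Li and Miao (2022), henceforth HWLM, derived the semiparametric efficiency bound for this problem. More recently, Huang et al. (2026) compared the usefulness of different summaries.

This literature uses a summary through its first-order behavior. HWLM justify doing so by assuming that the standardized summary has equicontinuous densities, a condition they regard as mainly technical. It fails whenever the external data are categorical, and it fails for every rounded number. Conditions of this type matter because weak convergence of a statistic does not determine how much information it holds (Le Cam and Yang, 1988; Clarke and Ghosh, 1995). We therefore ask: *for how many reported digits is the efficiency bound true?*

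Two lines of work bear on the question. Meta-analysts reconstruct $2\times2$ tables from odds ratios and standard errors, with an accuracy that depends on rounding (Di Pietrantonj, 2006; Veroniki et al., 2013). In a similar spirit, Gamarnik and Zadik (2018) recover an integer vector from one precise linear measurement. Separately, normal approximation for discrete sums is known to depend on Diophantine properties of the support (Breuillard, 2005; Bobkov, 2018). Closest to our work, Dolgopyat and Fernando (2023) found the order at which Edgeworth expansions break down for a scalar sum with generic atoms. Our Fourier argument follows this second line. Those results concern sums with fixed atoms, whereas a regression estimate is a nonlinear vector statistic, typically computed from integer data. To our knowledge, its information content as a function of precision has not been determined.

In this paper, we find the critical precision for Z-estimators with a rational structure, including linear and logistic regression. An estimating equation is linear in the cell counts, so the tables that yield a given estimate lie on an affine subspace. The question becomes how closely this subspace approaches the integer lattice. We answer it using a theorem of Aka et al. (2018), which builds on Kleinbock and Margulis (1998). That theorem concerns almost every subspace, while ours is selected by a discrete estimator. We bridge this gap by first proving that the estimator equidistributes just below the threshold, and then using that fact to prove recovery above it.

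Section 2 sets out the model and the existing bound. Section 3 establishes and computes the threshold. Section 4 gives an estimator for arbitrary precision, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\varphi(\cdot;\mu,S)$ for the density of $\mathcal N(\mu,S)$. The variable $\Upsilon$ is uniform on the centered unit cube of the appropriate dimension and independent of the data. A subspace is *rational* if it has a basis of rational vectors. Positive constants $c,C$ may change between occurrences.

## 2 The Existing Efficiency Theory

The internal data $Z_1,\dots,Z_n$ are i.i.d. from $P_0$, and the target is $\tau=\tau(P_0)$. The external data $W_1,\dots,W_m$ are an independent i.i.d. sample on known cells $\{0,\dots,K\}$, each of positive probability, and $m/n\to\rho\in(0,\infty)$. Let $p$ and $N$ be the vectors of probabilities and counts of cells $1,\dots,K$. We call $N$ the *table* and put $\Gamma=\operatorname{diag}(p)-pp^\top$.

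We identify a function $f$ on the cells, modulo constants, with the vector $\{f(w)-f(0)\}_{w=1}^K\in\mathbb R^K$. The external estimate $\tilde\beta\in\mathbb R^q$ solves $\sum_i\psi(W_i,\beta)=0$ for a known function $\psi$. Equivalently, $g(\tilde\beta,N/m)=0$, where

$$g(\beta,x)=\psi(0,\beta)+\Psi(\beta)x$$

and $\Psi(\beta)$ is the $q\times K$ matrix with columns $\psi(w,\beta)-\psi(0,\beta)$. Let $\mathcal E(\beta)$ be its row space, and let $\mathcal B$ be the set on which $\psi$ is defined and $\Psi$ has rank $q$.

**Assumption 1.**

1. There is a diffeomorphism $t$ from $\mathbb R^q$ onto an open set such that the entries of $\psi(w,\beta)$ are rational functions of $t(\beta)$ with rational coefficients.
2. The true value $\beta_0\in\mathcal B$ satisfies $g(\beta_0,p)=0$, and $G=\partial_\beta g(\beta_0,p)$ is nonsingular.
3. The estimate $\tilde\beta$ is a function of $N$. For $N/m$ in a neighborhood of $p$, it equals $b(N/m)$, where $b$ is the local root given by the implicit function theorem.

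Least squares with rational data has $t(\beta)=\beta$. Logistic and Poisson regression with integer data have $t_j(\beta)=e^{\beta_j}$. Put $A=-G^{-1}\Psi(\beta_0)$ and $\mathcal E_0=\mathcal E(\beta_0)$. The asymptotic variance of $\tilde\beta$ is $\Sigma_1=A\Gamma A^\top$.

**Assumption 2.** The cell probabilities are a known functional $p=p(P_0)$. The pair $(\tau,p)$ is pathwise differentiable, with efficient influence function $(\phi,\chi)$ in the internal model. Some regular parametric submodel has scores whose span contains the components of $(\phi,\chi)$. The internal data provide asymptotically linear estimators $(\hat\tau,\hat p)$ with this influence function, and consistent estimators of its covariance blocks $\Sigma_{\phi\phi},\Sigma_{\phi\chi},\Sigma_{\chi\chi}$.

The link $p=p(P_0)$ holds when both studies sample one population, as in the worked examples of HWLM. It also follows from their transportability assumption when the external model is parametrized by $\beta$.

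Let $\Omega=\Sigma_{\chi\chi}+\Gamma/\rho$. For a subspace $L\subset\mathbb R^K$ with a basis given by the rows of $H$, define

$$M_L=\Sigma_{\phi\chi}H^\top(H\Omega H^\top)^{-1}H,\qquad B(L)=\Sigma_{\phi\phi}-M_L\Sigma_{\phi\chi}^\top .$$

By Le Cam's third lemma, any estimator with the expansion

$$\hat\tau+M_L(N/m-\hat p)+o_P(n^{-1/2})\tag{1}$$

is regular, with asymptotic variance $B(L)$. The internal efficient influence function of $\beta$ is $A\chi$. Hence **the HWLM bound is $B(\mathcal E_0)$**, and their estimator satisfies (1) with $L=\mathcal E_0$.

## 3 Semiparametric Theory for Rounded Summary Statistics

### 3.1 The Report and the Critical Exponent

The *report* $R=R(N)$ is $\tilde\beta$ rounded to the grid $\delta\mathbb Z^q$, where

$$\delta=m^{-\kappa+o(1)},\qquad \kappa>1/2 .$$

Thus the rounding error is negligible compared with the standard error. We allow $\kappa=\infty$ for an unrounded estimate. The analyst observes the internal data, $m$, $\delta$ and $R$.

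We call $B$ *the efficiency bound* if the convolution theorem for all regular estimators and the local asymptotic minimax theorem hold with $\mathcal N(0,B)$, and some regular estimator has this limit. We do not require estimators to be smooth functions of $R$.

**Definition 1.** For a subspace $L\subset\mathbb R^K$, let $s(L)=\min_{\beta\in\mathcal B}\dim\{L\cap\mathcal E(\beta)\}$. Define

$$\gamma=\min\left\{\frac{\dim L}{s(L)}:L\text{ rational},\ s(L)>0\right\},\qquad \kappa^*=\frac{1+\gamma}{2}.\tag{2}$$

A counting heuristic explains (2). A rational $L$ of dimension $\ell$ describes $\ell$ integer sums, which have about $m^{\ell/2}$ plausible values. There are $s(L)$ combinations of the estimating equations that involve only these sums. Each leaves a fraction $m^{1/2-\kappa}$ of the candidates. One candidate should remain when $s(L)(\kappa-1/2)>\ell/2$.

There is a unique largest minimizer $L^*$ in (2), as shown in Section S1. Let $F$ be a matrix whose rows form a basis of the lattice $L^*\cap\mathbb Z^K$.

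Let $\mathcal V=\sum_\beta\mathcal E(\beta)$ and $d=\dim\mathcal V$. Thus $d$ is the number of sample sums needed to write down the estimating equations. We call the summary *balanced* if $\gamma=d/q$, or equivalently $L^*=\mathcal V$.

### 3.2 The Efficiency Bound

In what follows, $\mathcal T\subset\mathcal B$ is a set whose complement has Lebesgue measure zero. It depends only on $\psi$ and is constructed in Section S1. A *local alternative* has cell probabilities $p+h_m/\sqrt m$ with $h_m\to h$.

**Theorem 1 (Below the threshold).** *Suppose Assumption 1 holds, $1/2<\kappa<\kappa^*$, and either $\beta_0\in\mathcal T$ or $\kappa<1$.*

*(i) Under every local alternative, $\sqrt m(R+\delta\Upsilon-\beta_0)$ converges in total variation to $\mathcal N(Ah,\Sigma_1)$.*

*(ii) Under Assumption 2, the efficiency bound is $B(\mathcal E_0)$.*

Adding $\delta\Upsilon$ loses no information, because rounding returns $R$. Part (i) therefore says that the local experiment of observing $R$ is asymptotically Gaussian. It requires no link between the two populations.

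For higher precision, let $\hat N$ be a table closest to $m\hat p$ among those that reproduce the report.

**Theorem 2 (Above the threshold).** *Suppose Assumptions 1 and 2 hold, $\kappa>\kappa^*$ and $\beta_0\in\mathcal T$.*

*(i) With probability tending to one, $F\hat N=FN$.*

*(ii) Let $\hat M$ be $M_L$ computed with $L=\mathcal E(R)+L^*$ and estimated covariances. Then $\hat\tau+\hat M(\hat N/m-\hat p)$ is regular, with asymptotic variance $B(\mathcal E_0+L^*)$.*

*(iii) If the summary is balanced, the efficiency bound is $B(\mathcal V)$.*

For a balanced summary, the bound is thus known for every $\kappa>1/2$ except one value:

$$
\text{efficiency bound}=\begin{cases}B(\mathcal E_0),&\kappa<\dfrac12+\dfrac d{2q},\\[2mm] B(\mathcal V),&\kappa>\dfrac12+\dfrac d{2q}.\end{cases}
$$

The threshold is also sharp for unbalanced summaries, provided that $\gamma>1$. The case $\gamma=1$ occurs exactly when some nonconstant integer-valued function belongs to every $\mathcal E(\beta)$, as when one reported component is a sample proportion.

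**Proposition 1.** *Suppose Assumption 1 holds, $\gamma>1$ and $\beta_0\in\mathcal T$. Suppose the internal model is nonparametric, $W$ is a function of $Z$, and both studies sample the same population. There is a nonconstant $f$ such that, for $\tau=Ef(W)$,*

$$B(\mathcal E_0)=\operatorname{var}f(W),\qquad B(\mathcal E_0+L^*)=\frac{\operatorname{var}f(W)}{1+\rho}.$$

For this target, the report is useless below the threshold. Above it, the report is as useful as all the external records.

### 3.3 The Threshold for Standard Summaries

For regressions, the cells are pairs $(x,y)$ with rational coordinates. Let $\mathcal X$ be the span of the regressors, viewed as functions on the cells. For $U\subset\mathcal X$, let $[U\mathcal X]$ be the span of the products $uv$ with $u\in U$ and $v\in\mathcal X$, modulo constants.

**Proposition 2.**

*(i) Every scalar summary is balanced, with $\kappa^*=(d+1)/2$.*

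*(ii) Consider least squares with $q$ linearly independent regressors, where each value of $x$ occurs with at least two values of $y$. Then*

$$\kappa^*=1+\frac12\min_{U}\frac{\dim[U\mathcal X]}{\dim U},$$

*where $U$ ranges over nonzero rational subspaces of $\mathcal X$. If there is an intercept and the products $x_ix_j$, $i\le j$, are linearly independent, the summary is balanced and $\kappa^*=(q+5)/4-1/(2q)$.*

*(iii) Logistic regression on an intercept and one integer covariate with $J\ge2$ levels is balanced, with $\kappa^*=(J+3)/4$.*

*(iv) Consider $q$ marginal regressions, $\psi_j=x_j(y-x_j\beta_j)$. If the $2q$ functions $x_jy,x_j^2$ are linearly independent modulo constants, the summary is balanced and $\kappa^*=3/2$ for every $q$.*

**Example 1.** A study reports the intercept and slope of a logistic regression of disease on a genotype $x\in\{0,1,2\}$. Here $\kappa^*=3/2$, and for $m=10^4$ the leading term $\kappa^*\log_{10}m$ is six decimal places. Above the threshold, the analyst recovers the three genotype counts, the number of cases and the allele count among cases.

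Take the setting of Proposition 1 with $\tau=E(x)$, and suppose that the logistic model happens to be correct. Then $x$ is uncorrelated with $\mathcal E_0$, so the HWLM bound allows no gain. Above the threshold, the variance falls by the factor $1+\rho$.

**Example 2.** The phenomenon also occurs in HWLM's own model. Let the external genotypes follow Hardy–Weinberg proportions with allele frequency $\vartheta$. Let $\tau=\beta=\vartheta/(1-\vartheta)$ be transportable, and let $\tilde\beta=2N_2/N_1$. Then $d=2$ and $\kappa^*=3/2$.

The asymptotic variance of $\tilde\beta$ is $(2-\vartheta)/\vartheta$ times that of the external maximum likelihood estimator. Above the threshold, the table is recovered and this inefficiency disappears. Thus the density condition cannot be deleted from HWLM's convolution theorem for regular estimators. There is no conflict with their stated theorem, which assumes that condition and restricts attention to estimators that are asymptotically smooth in $\tilde\beta$.

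## 4 Adaptive Fusion at Arbitrary Precision

An analyst with one report may not know which asymptotic regime is relevant. This can be avoided by averaging over all compatible tables. With $\hat\Omega$ a positive definite consistent estimator of $\Omega$, define

$$w(\nu)=\exp\left\{-\frac n2(\nu/m-\hat p)^\top\hat\Omega^{-1}(\nu/m-\hat p)\right\},\qquad \bar p=\frac{\sum_{\nu:R(\nu)=R}w(\nu)\,\nu/m}{\sum_{\nu:R(\nu)=R}w(\nu)} .$$

The *table-averaging estimator* is

$$\hat\tau_{\rm ta}=\hat\tau+\hat\Sigma_{\phi\chi}\hat\Omega^{-1}(\bar p-\hat p).$$

Conditioning on an insufficient statistic is a familiar Bayesian device; see Lewis et al. (2021). The sums have at most $(m+1)^K$ terms and involve neither $\kappa^*$ nor $L^*$.

**Theorem 3.** *Under the conditions of Theorem 1(ii) or Theorem 2(iii), $\hat\tau_{\rm ta}$ is regular and attains the corresponding efficiency bound.*

The next result covers the remaining cases: critical precision, exceptional parameters and unbalanced summaries. Parametrize the submodel in Assumption 2 by $\theta$, with true value $0$ and identity information matrix. Let $E_\lambda$ denote expectation under the prior $\sqrt n\,\theta\sim\mathcal N(0,\lambda I)$, restricted to the parameter space.

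**Theorem 4.** *Under Assumption 2, let $R=R_m(N)$ be any sequence of known functions of the table. For any estimators $T_n(Z_1,\dots,Z_n,R)$ and any $a>0$,*

$$\liminf_{\lambda\to\infty}\ \liminf_{n\to\infty}\Big[E_\lambda\{n|T_n-\tau(\theta)|^2\}-E_\lambda\min\{n|\hat\tau_{\rm ta}-\tau(\theta)|^2,a\}\Big]\ge0 .$$

The truncation at an arbitrary level $a$ avoids moment assumptions on the internal estimators.

## 5 Discussion

For categorical data, an efficiency bound depends on the published precision as well as on the estimator being published. The same threshold is relevant to disclosure: above it, a reference sample and a few coefficients reveal exact counts that were never released.

Several limitations remain. The threshold is located to within $o(\log m)$ digits, and we have not studied finite-sample performance. We have no closed form for the bound at $\kappa=\kappa^*$, or above $\kappa^*$ for unbalanced summaries, although Theorem 4 supplies an optimal estimator there. Theorems 1–3 assume that the whole vector $\tilde\beta$ is reported and that nothing else is used. Finally, the exceptional null set cannot be removed from Theorem 1(i), as Section S3 shows.

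# Supplementary Material

## S1 Proofs of Theorems

Write $X=(N-mp)/\sqrt m$ and $e(x)=e^{2\pi ix}$. A sequence is *negligible* if it is $O(m^{-a})$ for every $a$.

**The subspace $L^*$.** The dimension of $L\cap\mathcal E(\beta)$ is determined by the rank of a matrix that is rational in $t$. It therefore equals $s(L)$ outside the zero set of a nonzero polynomial in $t$. Evaluating at a point that is generic for all four subspaces gives

$$s(L+L')+s(L\cap L')\ge s(L)+s(L').$$

So $\dim L-\gamma s(L)$ is nonnegative and submodular on rational subspaces, and its zeros are closed under sums. This gives the largest minimizer $L^*$. The argument is the standard submodularity lemma; compare Aka et al. (2018, Lemma 1.8).

The space $\mathcal V$ is rational, because points with rational $t$ are dense. Since $s(L\cap\mathcal V)=s(L)$, we have $L^*\subset\mathcal V$.

We use the following case of Aka et al. (2018, Theorems 1.2 and 1.10).

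**Theorem A.** *Let $\Phi(t)$ be a matrix with $k$ columns whose entries are polynomials in $t\in\mathbb R^q$ with rational coefficients. Let $\omega\ge0$, and suppose that*

$$\dim V\le(1+\omega)\max_t\dim\Phi(t)V$$

*for every rational subspace $V\subset\mathbb R^k$. Then, for almost every $t$ and every $\epsilon>0$,*

$$\inf_{v\in\mathbb Z^k\setminus\{0\}}|v|^{\omega+\epsilon}\,|\Phi(t)v|>0.$$

**Lemma 1.** *For almost every $\beta$ and every $\epsilon>0$, there is $c>0$ such that*

$$\operatorname{dist}\{k,\mathcal E(\beta)\}\ge c|k|^{-1/(\gamma-1)-\epsilon}\qquad(k\in\mathbb Z^K,\ k\ne0),\tag{S1}$$

$$|\Psi(\beta)v|\ge c|v|^{-(\gamma-1)-\epsilon}\qquad(v\in\mathbb Z^K,\ Fv\ne0).\tag{S2}$$

*When $\gamma=1$, (S1) is omitted.*

*Proof.* For (S1), let $\Phi(t)$ be the orthogonal projector onto $\mathcal E(\beta)^\perp$, multiplied by a common denominator of its entries. For rational $L$, the generic dimension of $\Phi(t)L$ is

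$$\dim L-s(L)\ge(1-1/\gamma)\dim L.$$

Apply Theorem A with $\omega=1/(\gamma-1)$.

For (S2), put $\ell=\dim L^*$ and $s^*=s(L^*)=\ell/\gamma$. Linear algebra over $\mathbb Q(t)$ gives an $s^*\times\ell$ polynomial matrix $\Phi(t)$ such that the rows of $\Phi(t)F$ form a basis of $L^*\cap\mathcal E(\beta)$ for generic $t$. Given a rational $V\subset\mathbb R^\ell$, put $L=F^\top V^\perp\subset L^*$. Generically,

$$\dim\Phi(t)V=s^*-s(L)\ge(\ell-\dim L)/\gamma=\dim V/\gamma.$$

Apply Theorem A with $\omega=\gamma-1$ to the integer vector $Fv$. The rows of $\Phi(t)F$ lie in $\mathcal E(\beta)$, so $|\Phi(t)Fv|\le C_\beta|\Psi(\beta)v|$. This proves (S2). ∎

Let $\mathcal G(\epsilon,c)$ be the set of $\beta\in\mathcal B$ satisfying these inequalities with the given constants. Define $\mathcal T$ as the set of $\beta_0\in\mathcal B$ with two properties:

- $\dim\{L^*\cap\mathcal E(\beta_0)\}=s(L^*)$;
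- for every rational $\epsilon>0$, $\beta_0$ is a Lebesgue density point of $\mathcal G(\epsilon,1/j)$ for some integer $j\ge1$.

By Lemma 1 and the density theorem, $\mathcal T$ has full measure.

**Admissible laws.** Call a sequence of laws $Q_m$ for $N\in\mathbb Z^K$ *admissible with limit $(h,S)$* if $X\Rightarrow\mathcal N(h,S)$ with $S$ positive definite, and

$$Q_m(|X|>x)\le Ce^{-cx^2},\qquad |E_{Q_m}e(\xi^\top N)|\le C\exp\{-cm\operatorname{dist}(\xi,\mathbb Z^K)^2\}.\tag{S3}$$

Integer vectors that are not tables are assigned a dummy report. We need two examples.

Multinomial local alternatives are admissible with limit $(h,\Gamma)$. The tail bound is Hoeffding's inequality. The second bound holds because the squared modulus of the characteristic function of one observation is at most $1-c\sum_w\{1-\cos(2\pi\xi_w)\}$.

The discrete Gaussian law $Q_{h_m,S_m}$ has masses proportional to $\exp\{-(X-h_m)^\top S_m^{-1}(X-h_m)/2\}$. It is admissible whenever $(h_m,S_m)\to(h,S)$ with $S$ positive definite. Riemann sums give the weak limit and the tail bound. Poisson summation bounds its characteristic function by $C\sum_{k\in\mathbb Z^K}\exp\{-2\pi^2m(\xi-k)^\top S_m(\xi-k)\}$, which gives the second bound.

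**Lemma 2.** *Under the hypotheses of Theorem 1, there are sets $\mathcal R_m\subset\delta\mathbb Z^q$ that contain a proportion $1-o(1)$ of the grid points in each ball $|r-\beta_0|\le a/\sqrt m$ and have the following property. Put $\sigma=1/(\sqrt m\,\delta)$. If $Q_m$ is admissible with limit $(h,S)$, $r_m\in\mathcal R_m$ and $\sqrt m(r_m-\beta_0)\to z$, then*

$$\sigma^qQ_m(R=r_m)\to\varphi(z;Ah,ASA^\top).$$

*Proof. Step 1: good grid points.* We choose $\epsilon>0$ and $\mathcal R_m$ so that, for large $m$ and $r\in\mathcal R_m$ near $\beta_0$,

$$\operatorname{dist}\{k,\mathcal E(r)\}\ge m^{-1/2+\epsilon}\quad\text{for all }k\in\mathbb Z^K\text{ with }0<|k|\le m^{\kappa-1+2\epsilon}.\tag{S4}$$

If $\kappa<1$, take $\epsilon<(1-\kappa)/2$ and all grid points. Then (S4) is vacuous.

Otherwise $\gamma>1$ and $(\kappa-1)/(\gamma-1)<1/2$. Choose a rational $\epsilon\in(0,1/4)$ with

$$(\kappa-1+2\epsilon)\{1/(\gamma-1)+\epsilon\}<1/2-\epsilon .$$

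Let $\mathcal G=\mathcal G(\epsilon,c)$ have $\beta_0$ as a density point, and let $\mathcal R_m$ consist of the grid points whose rounding cubes meet $\mathcal G$. The claim about proportions follows from density, since $\delta=o(m^{-1/2})$.

The projector onto $\mathcal E(\beta)$ is Lipschitz near $\beta_0$. Moving within a rounding cube therefore changes the left side of (S1) by at most $C\delta|k|\le m^{-1+2\epsilon+o(1)}=o(m^{-1/2+\epsilon})$. This proves (S4).

*Step 2: an exactly linear statistic.* Define

$$U=-\sqrt m\,G^{-1}g(r_m,N/m)=A_mX-z_m,$$

where $A_m=-G^{-1}\Psi(r_m)\to A$ and $z_m=\sqrt m\,G^{-1}g(r_m,p)\to z$. On $\{|X|\le\log m\}$ we have $g(\tilde\beta,N/m)=0$. Integrating $\partial_\beta g$ between $\tilde\beta$ and $r_m$ gives, uniformly on this event,

$$\sigma U=\{I+o(1)\}(\tilde\beta-r_m)/\delta.\tag{S5}$$

The complementary event has negligible probability. The error in (S5) is relative, so the identity remains useful at arbitrarily fine scales.

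*Step 3: Fourier inversion.* For $f\in C_c^\infty(\mathbb R^q)$,

$$\sigma^qE_{Q_m}f(\sigma U)=\int\hat f(u/\sigma)\,E_{Q_m}e(u^\top U)\,du.$$

The region $|u|>\sigma m^\epsilon$ contributes a negligible amount, because $\hat f$ decays rapidly and $\sigma$ grows polynomially.

In the remaining region, put $\xi=A_m^\top u/\sqrt m\in\mathcal E(r_m)$, and let $k$ be a nearest integer vector. For large $m$,

$$|k|\le2|\xi|\le m^{\kappa-1+2\epsilon}.$$

If $k\ne0$, then (S3) and (S4) bound the integrand by $C\exp(-cm^{2\epsilon})$, so these $u$ also contribute a negligible amount. If $k=0$, the integrand is at most $C\exp(-c|u|^2)$, since $A$ has rank $q$.

As $\sigma\to\infty$ and $U\Rightarrow\mathcal N(Ah-z,ASA^\top)$, dominated convergence yields

$$\sigma^qE_{Q_m}f(\sigma U)\to\varphi(z;Ah,ASA^\top)\int f.$$

By (S5), outside a negligible event, $1(R=r_m)$ lies between $f_-(\sigma U)$ and $f_+(\sigma U)$ for large $m$. Here $f_\pm\in C_c^\infty$ can be chosen with integrals arbitrarily close to one. The lemma follows. ∎

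We also need the lattice local limit theorem. Suppose $H$ is an integer matrix with $H\mathbb Z^K=\mathbb Z^\ell$, as holds for $F$ and for the identity. For admissible laws and $y_m\in\mathbb Z^\ell$ with $(y_m-mHp)/\sqrt m\to z$,

$$m^{\ell/2}Q_m(HN=y_m)\to\varphi(z;Hh,HSH^\top).\tag{S6}$$

Indeed, $H^\top$ has an integer left inverse, so $\operatorname{dist}(H^\top\xi,\mathbb Z^K)\ge c|\xi|$ on $[-1/2,1/2]^\ell$. Fourier inversion on that cube, (S3) and dominated convergence give (S6).

The proofs of Lemma 2 and (S6) apply along subsequences. Both limits are therefore uniform for bounded $z$ and, for discrete Gaussians, for $(h,S)$ in compact sets with $S$ positive definite.

**Proof of Theorem 1.** The density of $\sqrt m(R+\delta\Upsilon-\beta_0)$ equals $\sigma^qQ_m(R=r)$ on the rescaled cube around $r$. By Lemma 2, it converges in measure on bounded sets to $\varphi(\cdot;Ah,\Sigma_1)$. Scheffé's lemma proves (i).

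For (ii), take the submodel in Assumption 2 with orthonormal score vector $\mathsf s$. Then $\phi=\dot\tau\mathsf s$ and $\chi=\dot p\mathsf s$. The alternative $\theta=v/\sqrt n$ has $h=\sqrt\rho\,\dot pv$. By (i), applied at $0$ and at this alternative, the likelihood ratio of $R$ differs by $o_P(1)$ from the Gaussian likelihood ratio evaluated at $\sqrt m(R+\delta\Upsilon-\beta_0)$.

The joint experiment is therefore locally asymptotically normal, with information

$$\mathcal I=I+\rho\,\dot p^\top H^\top(H\Gamma H^\top)^{-1}H\dot p,\qquad H=A.\tag{S7}$$

The Hájek–Le Cam convolution and minimax theorems (van der Vaart and Wellner, 1996, Section 3.11) give the lower bound $\dot\tau\mathcal I^{-1}\dot\tau^\top$. By Woodbury's identity, this is $B(\mathcal E_0)$. Since $R-\tilde\beta=o(m^{-1/2})$, the HWLM estimator computed from $R$ attains it. ∎

**Proof of Theorem 2.** We first show that, with probability tending to one, every table $\nu$ with $|\nu-mp|\le\sqrt m\log m$ satisfies

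$$R(\nu)=R(N)\ \Longrightarrow\ F\nu=FN.\tag{S8}$$

Choose a positive rational $\epsilon<\min\{1/2,2(\kappa-\kappa^*)\}$, and let $\mathcal G=\mathcal G(\epsilon,c)$ have $\beta_0$ as a density point. Let $R'$ be $\tilde\beta$ rounded to the coarser mesh $\delta'=m^{-(\kappa^*-1/4)}$, and put $\beta'=R'+\delta'\Upsilon$.

Since $\kappa^*\ge1$, Theorem 1(i) applies to $R'$. By density, the limiting Gaussian measure of $\sqrt m(\mathcal G-\beta_0)$ tends to one. Convergence in total variation then gives $\beta'\in\mathcal G$ with probability tending to one. We work on this event and on $\{|X|\le\log m\}$.

Let $\nu$ have the same report as $N$, and put $v=\nu-N$. Since $|b(\nu/m)-\tilde\beta|\le C\delta$,

$$|\Psi(\tilde\beta)v|=m|g(\tilde\beta,\nu/m)|\le Cm\delta .$$

Also $|\beta'-\tilde\beta|\le C\delta'$ and $|v|\le2\sqrt m\log m$. Hence

$$|\Psi(\beta')v|\le Cm\delta+m^{3/4-\kappa^*+o(1)}.$$

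If $Fv\ne0$, however, (S2) gives $|\Psi(\beta')v|\ge m^{1-\kappa^*-\epsilon/2+o(1)}$. These bounds are incompatible for large $m$ by the choice of $\epsilon$. This proves (S8).

The true table reproduces the report, so $|\hat N-m\hat p|\le|N-m\hat p|=O_P(\sqrt m)$. Thus (S8) applies to $\hat N$, proving (i).

A Taylor expansion of $b$ gives $A(\hat N-N)=O_P(m\delta+1)=o_P(\sqrt m)$. Together with (i), this shows that $M_L(\hat N-N)=o_P(\sqrt m)$ for $L=\mathcal E_0+L^*$. The dimension of $\mathcal E(\beta)+L^*$ is maximal at $\beta_0\in\mathcal T$, hence locally constant, so $\hat M\to M_L$ in probability. The estimator therefore satisfies (1), proving (ii).

In the balanced case, $g(\beta,x)$ depends on $x$ only through $Fx$. By uniqueness of the local root, $R$ agrees with a function of $FN$ whenever $N/m$ is near $p$. By (S6) and Scheffé's lemma, $FX+\Upsilon/\sqrt m$ converges in total variation to $\mathcal N(Fh,F\Gamma F^\top)$ under every local alternative. The argument for (S7), now with $H=F$, gives the lower bound $B(\mathcal V)$ even when $FN$ is observed. Part (ii) attains it. ∎

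**Proof of Theorem 3.** Put $\hat h=\sqrt m(\hat p-p)$ and $\hat S=(m/n)\hat\Omega$. Then $\sqrt m(\bar p-p)$ is the conditional mean of $X$ given the report under $Q_{\hat h,\hat S}$.

Exponential tilting shifts the center of a discrete Gaussian, so

$$E_{h,S}(e^{u^\top X}\mid R=r)=E_{h,S}(e^{u^\top X})\,\frac{Q_{h+Su,S}(R=r)}{Q_{h,S}(R=r)}.$$

Below the threshold, apply Lemma 2 to both probabilities. The right side converges to the moment generating function of $\mathcal N(h,S)$ conditioned on $AX=z$. The conditional means therefore converge to

$$h+SA^\top(ASA^\top)^{-1}(z-Ah),$$

uniformly for $r\in\mathcal R_m$ and $(h,S,z)$ in compact sets.

Under the true law, $\hat h$ is tight, $\hat S\to\rho\Omega$ in probability, and $\sqrt m(R-\beta_0)=AX+o_P(1)$. Also $R\in\mathcal R_m$ with probability tending to one, by Theorem 1(i). Hence

$$\bar p-\hat p=\Omega H^\top(H\Omega H^\top)^{-1}H(N/m-\hat p)+o_P(n^{-1/2})\tag{S9}$$

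with $H=A$. This gives (1) with $L=\mathcal E_0$.

Now take a balanced summary above the threshold. With probability tending to one, the sets $\{\nu:R(\nu)=R\}$ and $\{\nu:F\nu=FN\}$ coincide within distance $\sqrt m\log m$ of $mp$. Outside that ball, the total weight and its first moment are negligible, whereas $w(N)=\exp\{-O_P(1)\}$. We may therefore condition on $FN$ instead of $R$. The same tilting argument, using (S6), gives (S9) with $H=F$. ∎

**Proof of Theorem 4.** Write $o_*(1)$ for a term that vanishes as $n\to\infty$ and then $\lambda\to\infty$. Let $Z$ denote the internal sample, and put

$$\Delta=n^{-1/2}\sum_i\mathsf s(Z_i),\qquad u=\sqrt n\,\theta-\Delta,\qquad Y=\sqrt n\{(N+\Upsilon)/m-\hat p\}.$$

Both $N$ and $R$ are functions of $(Z,Y)$. For fixed $\lambda$, contiguity and Assumption 2 give

$$\sqrt n\{\tau(\theta)-\hat\tau\}=\dot\tau u+o_P(1),\qquad \sqrt n\{p(\theta)-\hat p\}=\dot pu+o_P(1).\tag{S10}$$

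*Step 1: a Gaussian reference law.* On each event $\{|\Delta|\le C\}$, the internal likelihood ratio at $\theta=v/\sqrt n$ is approximated in $L^1$ by $\exp(v^\top\Delta-|v|^2/2)$. Integrating over the prior shows that the posterior of $\sqrt n\,\theta$ is asymptotically

$$\mathcal N\left(\frac{\lambda\Delta}{1+\lambda},\frac{\lambda I}{1+\lambda}\right)$$

in total variation. Marginally $\Delta\Rightarrow\mathcal N\{0,(1+\lambda)I\}$. So the law of $u$ given $Z$ is within $o_*(1)$ of $\mathcal N(0,I)$ in expected total variation.

Let $P^\circ$ retain the marginal law of $Z$ and make $(u,Y)$ independent of $Z$, with

$$u\sim\mathcal N(0,I),\qquad Y\mid u\sim\mathcal N(\dot pu,\Gamma/\rho).$$

By (S6) with $H=I$ and (S10), the actual law of $(Z,u,Y)$ is within $o_*(1)$ of $P^\circ$ in total variation. Under $P^\circ$, the best predictor of $\dot\tau u$ from $(Z,R)$ is

$$D=\Sigma_{\phi\chi}\Omega^{-1}E^\circ(Y\mid Z,R).$$

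Write $V_{n,\lambda}=E^\circ|D-\dot\tau u|^2$ for its risk.

*Step 2: the lower bound.* Let $\Pi_j$ be projection onto the ball of radius $j$, and put $T'=\Pi_j\{\sqrt n(T_n-\hat\tau)\}$. This projection is a bounded contraction, so (S10) and Step 1 give

$$E_\lambda\{n|T_n-\tau(\theta)|^2\}\ge E^\circ|T'-\Pi_j(\dot\tau u)|^2-o_*(1)\ge V_{n,\lambda}-\epsilon_j-o_*(1).$$

Here $\epsilon_j\to0$ as $j\to\infty$, uniformly in $n$ and $\lambda$. This holds because $\Pi_j(\dot\tau u)\to\dot\tau u$ in $L^2$ under a fixed Gaussian law and conditional expectation is an $L^2$ contraction.

*Step 3: attainment.* Let $P^\bullet$ be the law of $(Z,Y)$ obtained by drawing $N$ given $Z$ from $Q_{\hat h,\hat S}$. Then

$$\sqrt n(\bar p-\hat p)=E^\bullet(Y\mid Z,R).$$

By (S6), the total variation distance $\eta_n$ between $P^\bullet$ and the $(Z,Y)$ marginal of $P^\circ$ tends to zero. After modifying $\hat\Omega$ on an event of vanishing probability, $Y$ has bounded second moments under both laws.

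Let $f_1,f_2$ be the two densities of $(Z,R)$, and let $\mu_1,\mu_2$ be the two conditional means of $Y$. Then

$$\int|\mu_1-\mu_2|\min(f_1,f_2)\le\int|\mu_1f_1-\mu_2f_2|+\int|\mu_1|(f_1-f_2)_++\int|\mu_2|(f_2-f_1)_+ .$$

The first term is at most $\int|Y|\,d|P^\bullet-P^\circ|$. By Cauchy–Schwarz, all three terms are $O(\eta_n^{1/2})$, whatever the reporting rule.

Hence $\sqrt n(\hat\tau_{\rm ta}-\hat\tau)-D\to0$ in $P^\circ$-probability. By (S10) and Step 1, the truncated risk of $\hat\tau_{\rm ta}$ is at most $V_{n,\lambda}+o_*(1)$. Combine this with Step 2 and let $j\to\infty$. ∎

## S2 Proofs of Propositions

**Proof of Proposition 1.** We have $\dim(L^*\cap\mathcal E_0)=\dim L^*/\gamma<\dim L^*$. So there is a nonzero $f\in\mathcal E_0+L^*$ that is $\Gamma$-orthogonal to $\mathcal E_0$. In the stated model, $\Sigma_{\phi\chi}=f^\top\Gamma$ and $\Omega=(1+1/\rho)\Gamma$. Therefore

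$$B(L)=\operatorname{var}f-\frac{\rho}{1+\rho}\operatorname{var}(\Pi_Lf),$$

where $\Pi_L$ is $\Gamma$-orthogonal projection onto $L$. Both claims follow. ∎

**Proof of Proposition 2.** (i) When $q=1$, $s(L)>0$ holds exactly when $L\supset\mathcal V$.

(ii) Here $\mathcal E(\beta)=\mathcal X(y-x^\top\beta)$ and $\mathcal V=\mathcal Xy\oplus[\mathcal X\mathcal X]$. The space $L_U=Uy\oplus[U\mathcal X]$ has $s(L_U)\ge\dim U$. Thus $\gamma\le1+\dim[U\mathcal X]/\dim U$ for every nonzero rational $U$.

For the reverse inequality, take rational $v\in\mathcal X$ and consider the rational automorphism of $\mathcal V$ given by

$$T_v(uy+f)=2uy+uv+f.$$

It permutes the spaces $\mathcal E(\beta)$, so it preserves $L^*$ by uniqueness. Hence $T_0-I$ and $T_v-T_0$ map $L^*$ into itself. Let $U$ be the space of coefficients of $y$ occurring in $L^*$. Then $L^*\supset L_U$ and $s(L^*)\le\dim U$, which proves the formula.

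Suppose the products $x_ix_j$ are independent and $\dim U=s$. Before removing constants, the products of $U$ with $\mathcal X$ span a space of dimension $sq-s(s-1)/2$. Thus

$$\dim[U\mathcal X]/s\ge q-(s-1)/2-1/s.$$

The right side is nonincreasing on the positive integers. With an intercept, equality holds at $U=\mathcal X$. This gives balance and the stated value.

(iii) Let the levels be $x_1<\dots<x_J$, so that $\mathcal X$ consists of the affine functions of $x$. Every element of $\mathcal V$ has the form $uy+f(x)$ modulo constants, so $d\le J+1$. It suffices to prove $\dim L\ge s(L)(J+1)/2$ for every $L$, since this forces $d=J+1$ and $\gamma=d/2$.

For $0\le k\le J$, put $I_k(x_j)=1(j>k)$ and $\mathcal D_k=\mathcal X(y-I_k)$. Each $\mathcal D_k$ is a two-dimensional limit of spaces $\mathcal E(\beta)$, so $\dim(L\cap\mathcal D_k)\ge s(L)$. A relation $\sum_ku_k(y-I_k)=c$, with $u_k\in\mathcal X$ and $c$ a real constant, means that

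$$\sum_ku_k=0,\qquad \sum_{k<j}u_k(x_j)=-c\quad(1\le j\le J).$$

If consecutive indices in the relation are $k$ and $k+2$, the partial sum through $k$ equals $-c$ at two points. Being affine, it equals $-c$ identically.

For odd $J$, use the indices $0,2,\dots,J-1$. Taking $j=J$ gives $c=0$, and then all $u_k$ vanish. These $(J+1)/2$ spaces are independent, which proves the inequality.

For even $J$, use $0,2,\dots,J$. The only relations have $u_0=-c$, $u_J=c$ and all other terms zero. Hence $\dim L\ge(J/2+1)s(L)-1$, and the subtraction is unnecessary unless $y\in L$. This settles every case except $s(L)=1$ with $y\in L$.

In that case, use the indices $0,1,3,\dots,J-1$, with $u_0$ restricted to constants. Taking $j=J$ gives $c=0$, taking $j=1$ gives $u_0=0$, and the other terms vanish as before. Thus $\dim L\ge J/2+1$.

(iv) The spaces $\mathcal E(0)$ and $\mathcal E(1,\dots,1)$ intersect trivially. So $\dim L\ge2s(L)$ for every $L$, while $d=2q$. ∎

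## S3 An Additional Example

Let $K=2$ and $\tilde\beta=N_1/N_2$, so that $\kappa^*=3/2$. Take $p_1=p_2$, which gives $\beta_0=1$. For every $\kappa>1$, expanding $1/N_2$ yields

$$mp_1(R+\delta\Upsilon-1)=N_1-N_2-(X_1-X_2)X_2/p_1+o_P(1).$$

Since $N_1-N_2$ is an integer, $E\,e\{mp_1(R+\delta\Upsilon-1)\}$ converges to a value of the characteristic function of a Gaussian quadratic form. Such a function never vanishes.

If $\sqrt m(R+\delta\Upsilon-1)$ converged in total variation to a normal law, the same expectation would tend to zero by the Riemann–Lebesgue lemma. Thus the conclusion of Theorem 1(i) fails at $\beta_0=1$ for every $\kappa>1$. The range $\kappa<1$, in which that theorem has no exceptional parameters, therefore cannot be extended beyond $1$.
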